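# Minimax rates for surface functional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the surface functional model of Chen, Hu and Zhu, each of $n$ independent random surfaces is recorded, with independent errors, on its own random grid of $N$ times and $M$ locations. We determine the pointwise and uniform minimax risks for the mean up to constant factors, for all $N$ and $M$ and for domains of any dimensions. We assume i.i.d. design points with densities bounded above and below, errors of finite variance, surfaces that are mean-square Hölder of known order $\gamma\le1$, and a mean that is Hölder of known order $r\ge\gamma$. In the original setting (scalar domains, $r=2$, $\gamma=1$) with $2\le N\le M$, the pointwise mean squared risk has order

$$
n^{-1}+(nNM)^{-2/3}+(nN^{9/5}M^{2/5})^{-4/5}+\ln n/(nN^2).
$$

When $N$ and $M$ are of the order of powers of $n$, this improves on local linear smoothing by a power of $n$ throughout the "Sparse+Ultra-Dense" case. With two visits and $M\ge n^{5/8}$, the error falls from $n^{-2/5}$ to $(\ln n/n)^{1/2}$.

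*AMS subject classifications:* primary 62G05; secondary 62C20, 62G20.

*Keywords:* Longitudinal functional data; Minimax rate; Phase transition; Product design; Uniform convergence.

## 1. Introduction

The accuracy of mean estimation for functional data depends on how often each subject is measured. For noisy curves, Cai and Yuan [3] found the minimax rates, while Li and Hsing [10] and Zhang and Wang [16] analyzed local linear smoothers from sparse to dense designs. Sharp uniform rates, free of logarithms for sufficiently dense data, were obtained by Berger et al. [2] for common grids and by Chang and Hu [4] for independent times. Kassi and Patilea [8] treated scattered designs on a cube.

Longitudinal imaging data have a different structure, since the $NM$ observations of a subject lie on a product of $N$ times and $M$ locations. Such data and related designs are studied in [5,11,17]. Chen, Hu and Zhu [6] developed a unified theory for the local linear estimator and divided the designs into nine cases. For $N\le M$, their Theorem 1 and Corollary 2 give a pointwise squared error of order

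$$
\rho_{\rm LL}^2(n)=n^{-1}+(nNM)^{-2/3}+(nN)^{-4/5}. \tag{1}
$$

Their Theorem 5 and Corollary 6 give the almost sure uniform rate $\rho_{\rm LL}(n/\ln n)$. These rates suggest that root-$n$ estimation requires dense sampling of both domains.

More recently, Patilea and Saidi [13] obtained the integrated squared rate $n^{-4/5}$ for twice differentiable means from a bounded number of complete profiles per subject, and showed it to be minimax in their model. That model permits a separate error field at each visit, which need not average out over locations. We are not aware of a matching lower bound in the model of [6], whose errors are independent across the grid.

We show that, in the model of [6], the term $(nN)^{-4/5}$ is avoidable as soon as $N\ge2$, and we find what replaces it. Our results hold under Assumption 1 below. It requires design densities bounded above and below, second moments, mean-square smoothness $\gamma\in(0,1]$ of the surfaces, and smoothness $r\ge\gamma$ of the mean. The contributions are as follows.

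(a) We construct estimators with explicit pointwise and uniform risk bounds for all $N$, $M$ and all dimensions of the two domains (Theorems 1 and 2). This includes multivariate locations, whose theory was left open in [6].

(b) We prove matching lower bounds, including the logarithmic factors (Theorem 3).

(c) In the setting of [6], with $2\le N\le M$, we obtain the minimax partition of the designs (Corollary 4). The pointwise rate (1) is improved by a power of $n$ in the "Sparse+Ultra-Dense" case and is optimal in the other cases. For every $\alpha>0$, root-$n$ estimation is possible with $N\asymp n^\alpha$ visits if $M$ is large enough.

The gain comes from combining the two domains. Averaging over nearby locations suppresses measurement error, and differencing nearby visits then suppresses the subject effect. The best width of the location window generally differs from the bandwidth, and it produces the term $(nN^{9/5}M^{2/5})^{-4/5}$.

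Several ingredients have earlier sources. Wang [15] used within-subject correlation to lower the variance constant of a kernel smoother. Telescoping a mean into coupled differences is the idea of multilevel Monte Carlo [7]. Medians of means are surveyed in [12], and Bartl and Mendelson [1] combine robust mean estimators with chaining. Lemma 5 is a form of the correspondence between Gaussian processes and splines [9].

Section 2 defines the estimators, Section 3 gives the theorems and their proofs, and Section 4 concludes. The lemmas are proved in Appendix A.

## 2. Methodology

Write $x=(t,s)\in\mathcal X=[0,1]^p\times[0,1]^q$. We observe $T_{ij}$, $S_{ik}$ and

$$
Y_{ijk}=Z_i(T_{ij},S_{ik})+\epsilon_{ijk},\qquad Z_i=\mu+U_i,
$$

for $i\le n$, $j\le N$ and $k\le M$. The two domains play symmetric roles. We label them so that

$$
\ell:=N^{-1/p}\ge M^{-1/q},
$$

and call the first one time. In particular, $N\ge2$ implies $M\ge2$.

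Fix $0<\gamma\le1$ and $r\ge\gamma$. There are three regimes:

- Regime I: $N=1$ or $2\gamma<p$.
- Regime II: $N\ge2$ and $2\gamma=p$.
- Regime III: $N\ge2$ and $2\gamma>p$, which forces $p=1$.

In Regime III, put

$$
g=(N^{2\gamma}M^{2\gamma-1})^{-1/\{4\gamma^2+q(2\gamma-1)\}},\qquad \delta=(Mg^q)^{-1/(2\gamma)}.
$$

Substitution shows that

$$
\delta^{2\gamma-1}=Ng^{2\gamma},\qquad M\ge N^{2\gamma+q}\iff g\le\ell\iff\delta\le g. \tag{2}
$$

Let $\lambda_n=\ln n$ if $\gamma=1$, and $\lambda_n=1$ otherwise. For $m\in\{n,n/\ln n\}$, define

$$
\rho^2(m)=\frac1n+(mNM)^{-\frac{2r}{2r+p+q}}+
\begin{cases}
(mN^{1+2\gamma/p})^{-\frac{2r}{2r+p}}&\text{in I},\\[2pt]
(mN^2\ln n)^{-\frac{2r}{2r+p}}&\text{in II},\\[2pt]
(mNg^{-2\gamma})^{-\frac{2r}{2r+1}}+(mN^2/\lambda_n)^{-\frac{r}{r+1-\gamma}}&\text{in III}.
\end{cases} \tag{3}
$$

We use $m=n$ for pointwise loss and $m=n/\ln n$ for uniform loss. A dyadic number is one of $1,1/2,1/4,\ldots$ The bandwidth $h$ is the smallest dyadic number with $h^r\ge\rho(m)$. For $z\le1$, let $\langle z\rangle$ be the smallest dyadic number that is at least $\max(z,h)$. Put $\bar\ell=\langle\ell\rangle$.

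**Cell means and steps.** For dyadic $a,b$, let $I_a\ni t$ and $J_b\ni s$ be the dyadic cubes with these sides, and define

$$
\theta_{a,b}(x)=\mathrm E\{\mu(T,S)\mid T\in I_a,\ S\in J_b\}.
$$

A *step* $e:(a,b)\to(a',b')$ has $a\le a'$ and $b\le b'$, with at least one strict inequality. Its target is $D_e=\theta_{a,b}-\theta_{a',b'}$.

To estimate $D_e$, form two subgrids for each subject. If $a<a'$, the first subgrid uses the first $\lfloor N/2\rfloor$ times and the second uses the last $\lfloor N/2\rfloor$, in the order of their i.i.d. labels. If $a=a'$, both use all the times. Locations are treated in the same way.

A subject is *usable* if its first subgrid meets $I_a\times J_b$ and its second meets $I_{a'}\times J_{b'}$. For such a subject, let $X_{ie}$ be the average response on the first intersection minus the average response on the second. Let $\hat D_e$ be the mean of $X_{ie}$ over the usable subjects.

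The *plain estimator* of $\theta_{a,a}$ is defined likewise, using one cell, the full grid and no subtraction. A mean over no subjects is zero.

**Paths.** For $N\ge2$, put $\Phi=\theta_{h,h}-\theta_{\bar\ell,\bar\ell}$. If $h\ge\ell$, then $\Phi=0$ and we set $\hat\Phi=0$. Otherwise $\hat\Phi$ is the sum of the estimators $\hat D_e$ along a path chosen as follows, with repeated vertices omitted.

(P1) Use the single step $(h,h)\to(\bar\ell,\bar\ell)$ in Regime I, whenever $Mh^q\le\ell^{-2\gamma}$, and in Regime II if $\ell<h^{2/3}$.

(P2) In the rest of Regime II, put $\tau=h/\ell$ and $b=\langle\ell/\ln n\rangle$. Average, over the dyadic $a\in[\ell\tau^{1/3},\ell\tau^{1/4}]$, the estimators given by the paths

$$
(h,h)\to(h,b)\to(a,b)\to(\bar\ell,\bar\ell).
$$

(P3) In the rest of Regime III, put $a_0=\langle\delta\rangle$ and $b_0=\langle g\rangle$. Begin with $(h,h)\to(h,b_0)\to(a_0,b_0)$, and continue with

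$$
(a,a\vee b_0)\to(2a,2a\vee b_0),\qquad a=a_0,2a_0,\ldots,\bar\ell/2.
$$

For $a<1$, let $\hat D_a$ be the estimator for the step $(a,a)\to(2a,2a)$. Let $\hat D_1$ be the plain estimator of $\theta_{1,1}$. We estimate $\theta_{h,h}$ by

$$
\hat\theta=\hat\Phi+\sum_{\bar\ell\le a\le1,\ a\text{ dyadic}}\hat D_a. \tag{4}
$$

For $N=1$, put $\Phi=\theta_{h,h}$, let $\hat\Phi$ be its plain estimator, and omit the sum.

**Bias correction.** Let $\underline r=\lceil r\rceil-1$. Given $t$, consider the cubes

$$
I^u=I_h+Kh(\pm u_1,\ldots,\pm u_p),\qquad u\in\{0,\ldots,\underline r\}^p.
$$

One sign is chosen for each coordinate so that all these cubes lie in $[0,1]^p$. The integer $K$ is the constant in Lemma 4. For probability laws $\Pi_u$ on $I^u$, define weights by

$$
\sum_u w_u\int\Big(\frac{t'-t}{Kh}\Big)^v\,\Pi_u(dt')=1\{v=0\},\qquad v\in\{0,\ldots,\underline r\}^p. \tag{5}
$$

Do the same for $s$, and multiply the two sets of weights. This assigns weights to a bounded number of cells $C$ of side $h$.

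Write $w_C$ for the weights obtained from the true conditional design laws on the cubes. Write $\hat w_C$ for those obtained from the pooled empirical laws, with a point mass at a corner if a cube is empty. With $\hat\theta_C$ the value of (4) on $C$, our estimator is

$$
\hat\mu(x)=\sum_C\hat w_C\hat\theta_C. \tag{6}
$$

**Medians.** For uniform loss, let $B_a=2(p+q)\log_2(1/a)+3$. In (4), replace $\hat D_a$ by the median of its values on $B_a$ disjoint blocks of $\lfloor n/B_a\rfloor$ subjects. Replace $\hat\Phi$ in the same way, using $B_h$ blocks. Formula (6) then defines $\tilde\mu$. The version that uses $B_h$ blocks for every term is denoted by $\check\mu$.

## 3. Theoretical results

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $(p,q,r,\gamma,L)$, where $L$ appears in Assumption 1. We take $n$ larger than such a constant. No constant depends on $N$ or $M$. Define

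$$
V=\frac1{\ln n}+\frac1{NMh^{p+q}}+
\begin{cases}
\ell^{2\gamma}/(Nh^p)&\text{in I},\\
1/(N^2h^p\ln n)&\text{in II},\\
g^{2\gamma}/(Nh)+\lambda_nh^{2\gamma-2}/N^2&\text{in III}.
\end{cases}
$$

Each term of (3) after the first has the form $(mA)^{-2r/(2r+d)}$ with $d\ge0$, and the corresponding term of $V$ is $1/(Ah^d)$. Therefore, for some $c>0$,

$$
n^{-1/(2r)}\le h\le n^{-c},\qquad V/m\lesssim h^{2r}\asymp\rho^2(m). \tag{7}
$$

### 3.1. Pointwise risk

**Assumption 1.** The following hold for a constant $L\ge1$.

(A) The $T_{ij}$ are i.i.d., as are the $S_{ik}$, with densities taking values in $[1/L,L]$. The collections $\{T_{ij}\}$, $\{S_{ik}\}$, $\{U_i\}$ and $\{\epsilon_{ijk}\}$ are independent.

(B) The partial derivatives of $\mu$ of orders $0,\ldots,\underline r$ are bounded by $L$. Those of order $\underline r$ are Hölder with exponent $r-\underline r$ and constant $L$.

(C) The $U_i$ are i.i.d. copies of a measurable centered process $U$ with

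$$
\mathrm EU(x)^2\le L^2,\qquad \mathrm E\{U(x)-U(x')\}^2\le L^2|x-x'|^{2\gamma}.
$$

The errors are i.i.d. and centered, with variance at most $L^2$.

Let $\mathcal P$ be the class of models satisfying Assumption 1.

**Remark 1.** Conditions (B1)–(B5) of [6] imply Assumption 1 with $p=q=1$, $r=2$ and $\gamma=1$. Indeed, the variance of an increment of $U$ is a mixed second difference of the covariance function, whose second derivatives are bounded by (B5).

**Theorem 1** (*Pointwise risk*). *Under Assumption 1, the estimator $\hat\mu$ with $m=n$ satisfies*

$$
\sup_{x\in\mathcal X}\mathrm E\{\hat\mu(x)-\mu(x)\}^2\lesssim\rho^2(n).
$$

**Proof.** For $a\ge\bar\ell$, both $Na^p$ and $Ma^q$ are at least one. By Lemma 1, the estimator $\hat D_a$ computed from $n'$ subjects satisfies

$$
\mathrm E(\hat D_a-D_a)^2\lesssim\frac1{n'}\Big(a^{2\gamma}+\frac1{NMa^{p+q}}\Big). \tag{8}
$$

Lemma 3 gives $\mathrm E(\hat\Phi-\Phi)^2\lesssim V/n$. The targets in (4) add up to $\theta_{h,h}$, and every $a$ in the sum is at least $h$. Write $\theta_C$ for the value of $\theta_{h,h}$ on $C$. Minkowski's inequality and two geometric sums yield

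$$
\mathrm E(\hat\theta_C-\theta_C)^2\lesssim(1+V)/n.
$$

Both sets of weights sum to one, so

$$
\hat\mu(x)-\mu(x)=\sum_C\hat w_C(\hat\theta_C-\theta_C)+\sum_C(\hat w_C-w_C)\{\theta_C-\mu(x)\}+\Big\{\sum_Cw_C\theta_C-\mu(x)\Big\}. \tag{9}
$$

By Lemma 4, the weights are bounded deterministically, the second term has mean square $O(V/n)$, and the third is $O(h^r)$. The result follows from (7). □

**Remark 2.** The scale $g$ can be read off from (P3). Widening the location window to $b$ costs a variance of order $b^{2\gamma}/(nNh)$. It lowers the error variance at a visit to $(Mb^q)^{-1}$, which equals the increment variance at time distance $a=(Mb^q)^{-1/(2\gamma)}$. Differencing visits at that distance costs $a^{2\gamma-1}/(nN^2h)$. The two costs agree at $b=g$.

### 3.2. Uniform convergence

The next result needs no assumption on $\sup_x|U(x)|$ and no moment beyond the second. In particular, condition (D2) of [6] is not required.

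**Theorem 2** (*Uniform convergence*). *Under Assumption 1, with $m=n/\ln n$,*

$$
\mathrm E\|\tilde\mu-\mu\|_\infty^2\lesssim\rho^2(n/\ln n).
$$

*Moreover, along any sequence of designs $(N,M)$,*

$$
\|\check\mu-\mu\|_\infty=O\{(\ln n/n)^{1/2}+\rho(n/\ln n)\}\quad\text{a.s.}
$$

**Proof.** Consider at most $2^B$ targets, each estimated on $B\ge3$ independent blocks with mean squared error at most $\varsigma^2$. If a median errs by more than $z\varsigma$, then so do at least $B/2$ of the block estimates. Chebyshev's inequality and a union bound over targets and subsets of blocks give

$$
\Pr(\text{largest error of the medians}>z\varsigma)\le(4/z)^B,\qquad z\ge4. \tag{10}
$$

Integrating, the largest error has mean square $O(\varsigma^2)$.

The estimator $\hat D_a$ and its target are constant on each of $a^{-(p+q)}\le2^{B_a}$ cells. The same holds for $\hat\Phi$ with $a=h$. By (7), $B_h\asymp\ln n$, so the blocks used for $\hat\Phi$ have size of order $m$. Lemma 3, (8) and (10) therefore bound the root mean square of the largest cell error by a constant times

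$$
\Big(\frac Vm\Big)^{1/2}+\sum_{\bar\ell\le a\le1}\Big\{\frac{B_a}n\Big(a^{2\gamma}+\frac1{NMa^{p+q}}\Big)\Big\}^{1/2}\lesssim\Big(\frac Vm\Big)^{1/2}+n^{-1/2}.
$$

Here we used $\sum_aB_a^{1/2}a^\gamma\lesssim1$ and $B_a\le B_h$. Decomposition (9), Lemma 4 and (7) prove the first assertion.

For $\check\mu$, choose a constant $z$ such that $(4/z)^{B_h}\le n^{-3}$. There are $O(\ln n)$ terms in (4). Outside an event of probability $O(n^{-2})$, the largest cell error is thus $O\{(V/m)^{1/2}+(\ln n/n)^{1/2}\}$. The probability bound in Lemma 4, decomposition (9) and the Borel–Cantelli lemma complete the proof. □

**Remark 3.** Suppose the counts $(N_i,M_i)$ vary between subjects. Theorems 1 and 2 remain valid if a fixed positive fraction of subjects have $N_i\ge N$ and $M_i\ge M$, since surplus data can be discarded. The constants then also depend on that fraction.

Under condition (C3) of [6], one may take $N$ and $M$ of the order of the averages $\overline N$ and $\overline M$. Indeed, the Paley–Zygmund inequality gives $N_iM_i\gtrsim\overline N\,\overline M$ for a positive fraction of subjects. By Markov's inequality, most of these also have $N_i\lesssim\overline N$ and $M_i\lesssim\overline M$. When $\overline N$ is bounded, the gain over (1) additionally requires that $N\ge2$ can be chosen.

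### 3.3. Minimax optimality

**Theorem 3** (*Lower bounds*). *For every $x_0=(t_0,s_0)\in\mathcal X$,*

$$
\inf_{\bar\mu}\sup_{\mathcal P}\mathrm E\{\bar\mu(x_0)-\mu(x_0)\}^2\gtrsim\rho^2(n),\qquad
\inf_{\bar\mu}\sup_{\mathcal P}\mathrm E\|\bar\mu-\mu\|_\infty^2\gtrsim\rho^2(n/\ln n),
$$

*where the infima are over all estimators. The bounds already hold for uniform designs, infinitely differentiable means, Gaussian $U$ and standard normal errors. When $\gamma=1$, the covariance of $U$ can also be required to have second derivatives bounded by $L$.*

**Proof.** *Step 1: Reduction to testing.* Take uniform designs, standard normal errors and a Gaussian $U$. For one subject, let $\Sigma$ be the covariance matrix of the responses given the grid, and let $\mathbf f$ list the values of a function $f$ on the grid. Put

$$
\mathcal I(f)=\mathrm E(\mathbf f^\top\Sigma^{-1}\mathbf f).
$$

The Kullback–Leibler divergence of the sample law with mean $f$ from that with mean zero is $n\mathcal I(f)/2$.

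We use two standard facts [14, Theorems 2.2 and 2.5]. Two laws with divergence at most one cannot be distinguished with maximal error probability below a universal positive constant. The same holds for laws $P_0,\ldots,P_H$ with $H\ge2$ and $\mathrm{KL}(P_j,P_0)\le(\ln H)/10$ for all $j$.

Taking $U$ constant in $x$ and standard normal gives $\mathcal I(1)\le1$. The constant means $0$ and $n^{-1/2}$ then bound both risks below by a multiple of $1/n$.

It remains to treat the largest term of (3), say $\Theta$, when it exceeds $1/n$. We construct a process $U$ that does not depend on $t_0$ and, for each $t_0$, a smooth function $f$ such that

$$
\|f\|_{\text{Hölder}(r)}\lesssim1,\qquad f(x_0)^2\gtrsim\Theta,\qquad \mathcal I(f)\lesssim1/m, \tag{11}
$$

and $f$ vanishes for $|t-t_0|\ge n^{-c}$, for some $c>0$.

This suffices. Multiply $f$ by a small constant. For $m=n$, compare it with zero. For $m=n/\ln n$, compare zero with at least $n^{c/2}$ translates in $t$ that have disjoint supports.

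Below, $\psi$ denotes a smooth radial function, on either domain, with values in $[0,1]$. It equals one on $|z|\le1/2$ and zero on $|z|\ge1$.

*Step 2: The measurement error term.* In this step and the next, redefine $h$ by $h^{2r}=\Theta$. The bounds on $h$ in (7) still hold. If $\Theta=(mNM)^{-2r/(2r+p+q)}$, take $U=0$ and

$$
f=h^r\psi\{(t-t_0)/h\}\,\psi\{(s-s_0)/h\}.
$$

Then $\mathcal I(f)\lesssim NMh^{2r+p+q}=1/m$, and (11) holds.

*Step 3: The other terms, except the last term of Regime III with $\gamma=1$.* Write $\Theta=(mA)^{-2r/(2r+d)}$. Put $b=g$ for the term that contains $g$, and $b=\ell$ otherwise. We first show that $h\le b\le\ell$.

We have $1/(Ah^d)=m\Theta\ge1/\ln n$. If $h>b$, then $1/(Ah^d)$ is at most $h^{2\gamma-1}$ for the term containing $g$, and at most $h^{2\gamma}$ for the others. Both bounds contradict $h\le n^{-c}$. Hence $h\le b$.

Suppose next that $b=g>\ell$. By (2), $\delta>g$, so $g^{2\gamma}<(Mg^q)^{-1}\le(Mh^q)^{-1}$. It follows that

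$$
h^{2r}=\frac{g^{2\gamma}}{mNh}<\frac1{mNMh^{1+q}}.
$$

Thus the second term of (3) exceeds $\Theta$, a contradiction.

Take the process $U_b$ of Lemma 5, and put $f_0=\psi\{(t-t_0)/h\}\,\psi\{(s-s_0)/b\}$. With $\delta_b=(Mb^q)^{-1/(2\gamma)}$, Lemma 6 gives

$$
\mathcal I(f_0)\lesssim Nh^p\Big\{b^{-2\gamma}+(N-1)\int_0^b\frac{z^{p-1}\,dz}{\max(z,h,\delta_b)^{2\gamma}}\Big\}. \tag{12}
$$

Up to constants, the expression in braces is at most:

- $\ell^{-2\gamma}$ in Regime I;
- $N\ln n$ in Regime II;
- $N^{2\gamma}+Nh^{1-2\gamma}\le2Nh^{1-2\gamma}$ in Regime III with $b=\ell$;
- $g^{-2\gamma}+N\delta^{1-2\gamma}=2g^{-2\gamma}$ in Regime III with $b=g$.

In every case $\mathcal I(f_0)\lesssim Ah^d$. Since $h\le b$, the function $f=h^rf_0$ satisfies (11).

*Step 4: The term $\Theta=\ln n/(mN^2)$.* Here $p=\gamma=1$, and $\Theta>1/n$ implies $N\le\ln n$. Let $h_2=n^{-1/(2r)}$ and $h_1=h_2^{9/10}$, and define

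$$
F(t)=\sum_{h_2\le a\le h_1,\ a\text{ dyadic}}\psi\{(t-t_0)/a\}. \tag{13}
$$

Take $U=U_\ell$ and

$$
f=(mN^2\ln n)^{-1/2}F(t)\,\psi\{(s-s_0)/\ell\}.
$$

The Hölder norm of $f$ is $O\{(m\ln n)^{-1/2}h_2^{-r}\}=O(1)$. Since $F(t_0)\asymp\ln n$, we have $f(x_0)^2\asymp\Theta$. Lemma 7 gives $\mathcal I(f)\lesssim1/m$, so (11) holds. □

We now specialize to the setting of [6].

**Corollary 4.** *Let $p=q=1$, $r=2$, $\gamma=1$ and $2\le N\le M$.*

(i) *The pointwise and uniform minimax mean squared risks over $\mathcal P$ have the respective orders*

$$
\frac1n+\Big(\frac1{nNM}\Big)^{2/3}+\Big(\frac1{nN^{9/5}M^{2/5}}\Big)^{4/5}+\frac{\ln n}{nN^2},
$$

$$
\frac1n+\Big(\frac{\ln n}{nNM}\Big)^{2/3}+\Big(\frac{\ln n}{nN^{9/5}M^{2/5}}\Big)^{4/5}+\frac{(\ln n)^2}{nN^2}.
$$

(ii) *Let $N\asymp n^\alpha$ and $M\asymp n^\beta$. In the "Sparse+Ultra-Dense" case, $\alpha<1/4$ and $5\beta>1+\alpha$, both risks are smaller than (1) by a positive power of $n$. For all other $0\le\alpha\le\beta$, the pointwise risk has the order (1).*

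**Proof.** Part (i) follows from Theorems 1–3, because $g^{-2}=(N^2M)^{2/5}$. Apart from logarithms, both root risks decay with exponent

$$
\min\Big\{\frac12,\ \frac{1+\alpha+\beta}3,\ \frac{2(5+9\alpha+2\beta)}{25}\Big\}.
$$

In the "Sparse+Ultra-Dense" case, each entry exceeds the exponent $2(1+\alpha)/5$ given by (1). In the other cases, $(nN)^{-4/5}\lesssim n^{-1}+(nNM)^{-2/3}$. The last two pointwise terms in (i) are always $O\{(nN)^{-4/5}\}$, which completes the proof. □

Comparing the three exponents gives Table 1.

**Table 1.** Pointwise minimax root mean squared error in Corollary 4, for $0\le\alpha\le\beta$ and $N\ge2$.

| Design | Rate |
|---|---|
| $\alpha+\beta<1/2$ and $13\beta\le5+29\alpha$ | $n^{-(1+\alpha+\beta)/3}$ |
| $13\beta>5+29\alpha$ and $36\alpha+8\beta<5$ | $n^{-2(5+9\alpha+2\beta)/25}$ |
| $\alpha=0$ and $\beta\ge5/8$ | $(\ln n/n)^{1/2}$ |
| $\alpha>0$, $\alpha+\beta\ge1/2$ and $36\alpha+8\beta\ge5$ | $n^{-1/2}$ |

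**Remark 4.** The second visit is necessary. For $N=1$, Regime I gives the pointwise risk $n^{-4/5}+(nM)^{-2/3}$, which agrees with (1).

## 4. Conclusion

Under Assumption 1, formula (3) gives the order of both minimax risks for every pair $(N,M)$. In the setting of [6], dense sampling of one domain can compensate for sparse sampling of the other, up to a logarithmic factor, once each subject has two points in the sparse domain.

The gain relies on independent errors across the grid and on i.i.d. times, which occasionally fall close together. Our results do not cover visit-specific random errors or schedules with a minimum gap between visits. The estimators require $r$ and $\gamma$, but neither the covariance function nor the design densities. We have not studied adaptation, limiting distributions, finite-sample performance, or further gains from surfaces smoother than $\gamma=1$.

## Appendix A

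### Lemmas for the upper bounds

Put $P_a=\min(1,Na^p)$ and $Q_b=\min(1,Mb^q)$. For a step $e:(a,b)\to(a',b')$, let $\Delta_e$ be the largest new side among the sides that change, and put

$$
\kappa_e=P_{a'}^{1\{a<a'\}}Q_{b'}^{1\{b<b'\}}.
$$

Let $\pi_e$ be the probability that a subject is usable, and let $v_e=\mathrm E(X_{ie}^2\mid\text{usable})$. For a plain estimator, set $\Delta_e=\kappa_e=1$.

**Lemma 1.** *For a step or plain estimator with $a\le b$, computed from $n'$ subjects, we have $\pi_e\asymp P_aQ_b\kappa_e$ and*

$$
\mathrm E(\hat D_e-D_e)^2\lesssim\frac{c_e}{n'},\qquad c_e:=\frac1{\kappa_e}\Big(\frac{\Delta_e^{2\gamma}}{P_a}+\frac1{NMa^pb^q}\Big).
$$

**Proof.** A binomial variable $H$ with mean $\lambda$ satisfies $\Pr(H\ge1)\asymp\min(1,\lambda)$ and $\mathrm E(H+1)^{-1}\le1/\lambda$. Hence $\mathrm E(H^{-1}\mid H\ge1)\lesssim\min(1,1/\lambda)$. Usability requires certain independent binomial counts to be positive, which gives the order of $\pi_e$.

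Each design point in use is assigned to one cube. Given which points fall in their assigned cubes, those points are independent and follow the conditional design laws. Therefore $\mathrm E(X_{ie}\mid\text{usable})=D_e$.

For a step, the two averages use the same points in any unchanged domain. The contribution of $Z_i$ to $X_{ie}$ is thus an average of differences $Z_i(x)-Z_i(x')$ with $|x-x'|\lesssim\Delta_e$. Since $r\ge\gamma$, its mean square given the design is $O(\Delta_e^{2\gamma})$. For a plain estimator this mean square is $O(1)$. The errors contribute at most a constant times the sum of the reciprocal numbers of responses in the averages. Consequently,

$$
v_e\lesssim\Delta_e^{2\gamma}+\frac{P_aQ_b}{NMa^pb^q}. \tag{14}
$$

Given the number $n_e$ of usable subjects, the mean squared error is at most $v_e/\max(n_e,1)$. This includes $n_e=0$, since $D_e^2\le v_e$. The unconditional error is therefore at most $2v_e/(n'\pi_e)$.

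If $Q_b=1$, this proves the claim. If $Q_b<1$, then $a\le b<\ell$, so $P_aQ_b=NMa^pb^q$. The second term of (14) then dominates, and the claim follows again. □

**Lemma 2.** *Let $e_1,e_2,\ldots$ be finitely many steps, each satisfying $Mb^q\ge\Delta_e^{-2\gamma}$ and computed from the same $n'$ subjects. Suppose that $n'\pi_{e_1}\gtrsim1$ and that $\pi_{e_j}/\pi_{e_k}\lesssim2^{j-k}$ for $j\le k$. Then*

$$
\mathrm E\Big\{\sum_e(\hat D_e-D_e)\Big\}^2\lesssim\sum_ez_e^2,\qquad z_e^2:=\frac{\Delta_e^{2\gamma}}{n'\pi_e}.
$$

**Proof.** Let $\xi_{ie}=X_{ie}-D_e$ for a usable subject, and $\xi_{ie}=0$ otherwise. Let $\Omega_{ie}$ be the event that the time counts required for usability are positive. Since $Q_b=Q_{b'}=1$, we have $\Pr(\Omega_{ie})\asymp\pi_e$. Averaging over the locations in the proof of Lemma 1 gives $v_e\lesssim\Delta_e^{2\gamma}$ and

$$
\mathrm E(\xi_{ie}^2\mid T_{i1},\ldots,T_{iN})\lesssim1_{\Omega_{ie}}\{\Delta_e^{2\gamma}+(Mb^q)^{-1}\}\lesssim1_{\Omega_{ie}}\Delta_e^{2\gamma}.
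$$

By the conditional Cauchy–Schwarz inequality,

$$
|\mathrm E\xi_{ie}\xi_{ie'}|\lesssim\min(\pi_e,\pi_{e'})\,\Delta_e^\gamma\Delta_{e'}^\gamma.
$$

The centered variables $L_e=(n'\pi_e)^{-1}\sum_i\xi_{ie}$ therefore satisfy $|\mathrm EL_{e_j}L_{e_k}|\lesssim2^{-|j-k|/2}z_{e_j}z_{e_k}$. Summing gives $\mathrm E(\sum_eL_e)^2\lesssim\sum_ez_e^2$.

With $\lambda=n'\pi_e$, the remainder is

$$
\hat D_e-D_e-L_e=(1-n_e/\lambda)(\hat D_e-D_e).
$$

Splitting at $n_e=\lambda/2$ and using Chernoff's bound, its mean square is at most

$$
v_e\,\mathrm E\frac{(1-n_e/\lambda)^2}{\max(n_e,1)}\le v_e(2\lambda^{-2}+e^{-\lambda/8})\lesssim\frac{z_e^2}{n'\pi_e}.
$$

Since $\sum_e(n'\pi_e)^{-1}\lesssim1$, the Minkowski and Cauchy–Schwarz inequalities give the same bound for the sum of the remainders. □

**Lemma 3.** *If $\hat\Phi$ is computed from $n'\gtrsim m$ subjects, then $\mathrm E(\hat\Phi-\Phi)^2\lesssim V/n'$.*

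**Proof.** For $N=1$ this is Lemma 1. Assume $N\ge2$ and $h<\ell$.

*Path (P1).* Here $\kappa_e=1$ and

$$
c_e\lesssim\frac{\ell^{2\gamma}}{Nh^p}+\frac1{NMh^{p+q}}.
$$

In Regime I this is at most $V$. If $Mh^q\le\ell^{-2\gamma}$, the second term dominates. In Regime II with $\ell<h^{2/3}$, the first term is $\ell^{2p}/h^p\le h^{p/3}\lesssim1/\ln n$.

*Path (P2).* Here $\tau\le h^{1/3}\le n^{-c/3}$. The number of values of $a$ is therefore of order $\ln n$, and $h<a<b<\bar\ell$. Since $p=2\gamma\le2$ and $Mh^q>\ell^{-p}$,

$$
Mb^q\ge\ell^{-p}\,\frac bh\ge\frac{\ell^{-p}}{\tau\ln n}\ge\ell^{-p}\tau^{-2/3}\ge a^{-p}.
$$

The first and third steps thus have $\kappa_e=1$. Apart from a term of at most $1/(NMh^{p+q})$, their values of $c_e$ have the orders $b^p/(Nh^p)$ and $1/(N^2a^p)$. Both are $O\{1/(N^2h^p\ln n)\}$.

The middle steps have $\Delta_e=a$ and $\pi_e\asymp N^2h^pa^p$. By (7) and $2r\ge p$, we have $mN^2h^{2p}\ln n\gtrsim1$. Hence $n'\pi_e\gtrsim(a/h)^p/\ln n\ge1$. Lemma 2 applies, with $z_e^2\asymp1/(n'N^2h^p)$. The average of the middle steps therefore has mean squared error $O\{1/(n'N^2h^p\ln n)\}$.

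*Path (P3).* The inequalities $h<1/N$ and $Mh^q>N^{2\gamma}$ give $M>N^{2\gamma+q}$. By (2), $\delta\le g\le\ell$. Also $Mg^q=\delta^{-2\gamma}\ge1$.

The first step occurs only if $h<g$, and then $c_e\lesssim g^{2\gamma}/(Nh)+1/(NMh^{1+q})$. The second occurs only if $h<\delta$, and then

$$
c_e\lesssim\frac1{N\delta}\Big(\frac{\delta^{2\gamma}}{Nh}+\frac1{NhMg^q}\Big)=\frac{2g^{2\gamma}}{Nh}.
$$

The remaining steps have $\Delta_e=2a$, $\pi_e\asymp(Na)^2$ and $Mb^q\ge\delta^{-2\gamma}\ge\Delta_e^{-2\gamma}$. By (7), $h^{2\gamma-2}/N^2\lesssim mh^{2r}\le mh^{2\gamma}$, so $n'\pi_e\gtrsim mN^2h^2\gtrsim1$. Lemma 2 bounds the mean squared error of their sum by a constant times

$$
\frac1{n'N^2}\sum_{h\le a\le1,\ a\text{ dyadic}}a^{2\gamma-2}\lesssim\frac{\lambda_nh^{2\gamma-2}}{n'N^2}.\qquad□
$$

**Lemma 4.** *For a sufficiently large constant $K$, the weights exist and are bounded by a constant, and $|\sum_Cw_C\theta_C-\mu(x)|\lesssim h^r$. The second term $\eta(x)$ of (9) satisfies*

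$$
\sup_x\mathrm E\eta(x)^2\lesssim V/n,\qquad \mathrm E\|\eta\|_\infty^2\lesssim V\ln n/n.
$$

*Also $\|\eta\|_\infty^2\lesssim V\ln n/n$ with probability at least $1-n^{-2}$.*

**Proof.** For any laws $\Pi_u$, the matrix in (5) is within $O(1/K)$ of a tensor product of invertible Vandermonde matrices with nodes $0,\pm1,\ldots,\pm\underline r$, one sign being fixed for each coordinate. For large $K$ its inverse is bounded. The weights are therefore bounded and Lipschitz in the matrix entries.

Since $T$ and $S$ are independent, the weights $w_C$ reproduce the value at $x$ of every polynomial of degree at most $\underline r$. Taylor's theorem gives the bias bound.

If $r\le1$, there is a single weight, equal to one, and $\eta=0$. If $r>1$, then $|\theta_C-\mu(x)|\lesssim h$. The entries in (5) are bounded linear combinations of finitely many moments of $(T-t_I)/h$ given $T\in I$, where $t_I$ is the lower corner of the cube $I$.

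Each empirical moment has error at most one. Apply Chernoff's bound to the number of times in $I$, and Hoeffding's inequality given that number. The error then exceeds $z$ with probability at most $3\exp(-cnNh^pz^2)$. For locations, $Mh^q$ replaces $Nh^p$. There are polynomially many cubes in $n$, so all three assertions on $\eta$ follow from

$$
\frac{h^2}{Nh^p}+\frac{h^2}{Mh^q}\lesssim V. \tag{15}
$$

If $Mh^q\ge1$, the second term of (15) is at most $h^2\lesssim1/\ln n$. Otherwise $Nh^p\le1$, and it is at most $1/(NMh^{p+q})$.

The first term is at most $h$ in Regime III, and at most $h^2(\ln n)^p$ if $\ell\le h\ln n$. In the remaining cases $h^2\le\ell^{2\gamma}/\ln n$, so it is at most $\ell^{2\gamma}/(Nh^p\ln n)\le V$. □

### Lemmas for the lower bounds

The designs are now uniform and the errors standard normal. We consider one subject and omit its index.

Let $\nu=\gamma$ if $\gamma<1$, and $\nu=5/4$ if $\gamma=1$. Let $G$ be a continuous centered stationary Gaussian field on $\mathbb R^p$ with spectral density $(1+|\zeta|^2)^{-\nu-p/2}$. For $0<b\le\ell$, define

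$$
U_b(t,s)=c_0\,b^\gamma G(t/b)\,\psi\{(s-s_0)/b\}.
$$

Write $\mathcal F$ for the Fourier transform. For $u\in C_c^\infty(\mathbb R^p)$, put

$$
\|u\|_b^2=b^{-2\gamma}\int(1+|\zeta|^2)^{\nu+p/2}\,|\mathcal F\{u(b\,\cdot)\}(\zeta)|^2\,d\zeta.
$$

A change of variables shows that, for fixed $\phi\in C_c^\infty(\mathbb R^p)$, any $t_1$ and $0<z\le b$,

$$
\|\phi\{(\cdot-t_1)/z\}\|_b^2\lesssim b^{-2\gamma}(b/z)^{2\nu}. \tag{16}
$$

**Lemma 5.** *For a small constant $c_0>0$, the process $U_b$ satisfies Assumption 1(C). If $\gamma=1$, its covariance has second derivatives bounded by $L$. For $f=F(t)\psi\{(s-s_0)/b\}$, we have $\mathcal I(f)\lesssim\mathrm E\mathcal J(F)$, where*

$$
\mathcal J(F)=\inf_{u\in C_c^\infty}\Big[\|u\|_b^2+Mb^q\sum_{j=1}^N\{F(T_j)-u(T_j)\}^2\Big].
$$

**Proof.** The spectral representation gives

$$
\mathrm E\{G(z)-G(0)\}^2\le\int\min(4,|\zeta|^2|z|^2)(1+|\zeta|^2)^{-\nu-p/2}d\zeta\lesssim|z|^{2\gamma}.
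$$

Together with the Hölder continuity of $\psi$, this proves (C). If $\gamma=1$, the spectral density has a finite second moment. The factor $b^2$ in the covariance of $U_b$ then offsets two differentiations.

Write $\psi_k=\psi\{(S_k-s_0)/b\}$. For any coefficients $y_{jk}$, Fourier inversion and the Cauchy–Schwarz inequality give

$$
\Big\{\sum_{j,k}y_{jk}u(T_j)\psi_k\Big\}^2\lesssim\|u\|_b^2\,\mathrm{Var}\Big\{\sum_{j,k}y_{jk}U_b(T_j,S_k)\Bigm|\text{grid}\Big\}\le\|u\|_b^2\,y^\top\Sigma y.
$$

Also $|y|^2\le y^\top\Sigma y$. Splitting $F=u+(F-u)$, we obtain

$$
\mathbf f^\top\Sigma^{-1}\mathbf f=\sup_{y\ne0}\frac{(y^\top\mathbf f)^2}{y^\top\Sigma y}\lesssim\|u\|_b^2+\sum_k\psi_k^2\sum_j\{F(T_j)-u(T_j)\}^2.
$$

Average over the locations, using $\mathrm E\sum_k\psi_k^2\lesssim Mb^q$. Then minimize over $u$ and average over the times. □

**Lemma 6.** *If $h\le b\le\ell$ and $U=U_b$, then (12) holds.*

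**Proof.** Let $F=\psi\{(\cdot-t_0)/h\}$, and call $j$ *active* if $|T_j-t_0|<h$. Let $z_j$ be the distance from $T_j$ to its nearest neighbor $T_{j'}$. Let $z_j'$ be the minimum of $b$ and the distance to its second nearest neighbor. Missing neighbors are at infinite distance. We claim that

$$
\mathcal J(F)\lesssim\sum_{j\text{ active}}\Big\{b^{-2\gamma}+1\{z_j\le b\}\frac{(b/z_j')^{2\nu-2\gamma}}{\max(z_j,h,\delta_b)^{2\gamma}}\Big\}. \tag{17}
$$

If every active $j$ has $z_j\le b$ and $\max(z_j,h)\le\delta_b$, take $u=0$. Otherwise fix an active $j$ for which this fails, so that $\delta_b$ can be dropped from its summand. We find a function $u$ that equals $F$ at all the times and whose squared norm is at most a constant times that summand.

*Case 1: $z_j'\le4h$.* Take $u=F$. By (16), its squared norm is $O\{h^{-2\gamma}(b/h)^{2\nu-2\gamma}\}$. If $z_j>b$, then $h\le b=z_j'\le4h$. If $z_j\le b$, then $z_j\le z_j'\le4h$. The required bound holds in both situations.

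*Case 2: $z_j'>4h$.* Put $y=0$ if $z_j>b$, and otherwise

$$
y=\{F(T_{j'})-F(T_j)\}\,(T_{j'}-T_j)/z_j^2.
$$

For a radius $z\in[4h,z_j']$, let

$$
u(t)=\{F(T_j)+y^\top(t-T_j)\}\,\psi\{(t-T_j)/z\}.
$$

Clearly $u(T_j)=F(T_j)$. Both $u$ and $F$ vanish at every time whose distance from $T_j$ is at least $z_j'$. If $z_j\le b$, then $u(T_{j'})=F(T_{j'})$ as well, because either $F(T_{j'})=0$ or $z_j\le2h\le z/2$. Thus $u$ equals $F$ at all the times. By (16),

$$
\|u\|_b^2\lesssim\{F(T_j)^2+|y|^2z^2\}\,b^{-2\gamma}(b/z)^{2\nu}. \tag{18}
$$

If $z_j>b$, take $z=b$. Otherwise $|y|\lesssim1/\max(z_j,h)$ and $z_j'\ge\max(z_j,4h)$. Take $z=\max(z_j,4h)$ when $\gamma<1$, and $z=z_j'$ when $\gamma=1$. In each case (18) gives (17).

To take expectations, sum over all possible ordered pairs $(j,j')$. Replace $z_j'$ by

$$
z_{jj'}=\min\Big(b,\ \min_{k\ne j,j'}|T_k-T_j|\Big),
$$

which equals $z_j'$ when $j'$ is the nearest neighbor. Since $0\le2\nu-2\gamma\le1/2$ and $Nb^p\le1$,

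$$
\mathrm E\{(b/z_{jj'})^{2\nu-2\gamma}\mid T_j,T_{j'}\}\le1+N\int_{|z|\le b}(b/|z|)^{1/2}dz\lesssim1. \tag{19}
$$

Integrating over $T_{j'}$ and $T_j$, and applying Lemma 5, gives (12). □

**Lemma 7.** *Let $p=\gamma=1$, $2\le N\le\ln n$ and $b=\ell$. The function $F$ in (13) satisfies $\mathrm E\mathcal J(F)\lesssim N^2\ln n$.*

**Proof.** Use the notation and interpolants of Lemma 6, with $h=h_1$ and $z=z_j'$. The interpolation property and (18) use only that $F$ vanishes for $|t-t_0|\ge h_1$. Note that $4h_1<b\le1$ and $\|F\|_\infty\lesssim\ln n$. If no index is active, then $\mathcal J(F)=0$. Otherwise fix an active $j$.

Case 1 requires three times within $5h_1$ of $t_0$, which has probability $O(N^3h_1^3)$. By (16) and the triangle inequality, $\|F\|_b^2\lesssim h_2^{-5/2}$. This case contributes $O(N^3h_2^{1/5})=o(1)$.

In Case 2, (18) gives

$$
\mathcal J(F)\lesssim(\ln n)^2(z_j')^{-5/2}+y^2(b/z_j')^{1/2}.
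$$

For $z<b$, we have $\Pr(z_j'\le z\mid T_j)\le(2Nz)^2$. Since $z_j'>4h_1$, the first term, summed over the active indices, has expectation at most a constant times

$$
(\ln n)^2Nh_1\,(b^{-5/2}+N^2h_1^{-1/2})=o(1).
$$

By (19) and Plancherel's identity, the expected sum of the second terms is at most a constant times

$$
N^2\iint_{\mathbb R^2}\frac{\{F(t)-F(t')\}^2}{(t-t')^2}\,dt\,dt'\asymp N^2\int|\zeta|\,|\mathcal FF(\zeta)|^2d\zeta.
$$

Finally, $|\zeta|\,|\mathcal FF(\zeta)|\le\sum_a|a\zeta|\,|\mathcal F\psi(a\zeta)|\lesssim1$, because the sum is dyadic and $\mathcal F\psi$ decays rapidly. Also $\int|\mathcal FF|\lesssim\ln n$, since (13) has $O(\ln n)$ terms. The last integral is therefore $O(\ln n)$. □
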